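\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathtools}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\xv}{\pmb{x}}
\newcommand{\yv}{\pmb{y}}
\newcommand{\Xv}{\pmb{X}}
\newcommand{\Yv}{\pmb{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pe}{\overline{p}_{e}}
\newcommand{\pd}{\overline{p}_{\mathrm{d}}}
\newcommand{\po}{\overline{p}_{\star}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\Poi}{\mathsf{Poi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

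\begin{document}

\title{The Law of Repetitions in Randomised List Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomised list decoder with the matched metric draws $L$ messages independently from the posterior. For fixed $L$, this is known to leave the random-coding error exponent unchanged, because draws may repeat. We determine how they repeat, and what the list gains. Consider constant-composition random codes, at a positive rate below the mutual information, on a non-lattice discrete memoryless channel with positive transition probabilities. The repetitions then follow an explicit limit law, which depends on the channel and the rate only through the slope of the sphere packing exponent. Up to the critical rate, the error probability divided by that of maximum-likelihood decoding tends to $\frac{\pi}{2}\prod_{j=1}^{L-1}(1-\frac{1}{2j})$. If repeated draws are discarded, the limiting loss against the optimal list decoder is below $e^{\gamma}\approx1.78$, on both sides of the critical rate and for every fixed list size. For sub-exponential list sizes, we obtain a power law in $L$ that also covers lattice channels. Finally, on the binary-input Gaussian channel, no code of minimum distance $d$ gains a larger factor from $L$ draws than the repetition code of length $d$.
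\end{abstract}

\section{Introduction}

A list decoder returns $L$ candidate messages, and fails when the transmitted one is not among them~\cite{elias1957}. In \emph{deterministic list decoding}, the best choice is the $L$ most likely messages. Its random-coding error exponent is known, and grows with $L$ at low rates~\cite{dyachkov1980,merhav2014}.

In \emph{randomised decoding} with the matched metric, a single message is drawn from the posterior~\cite{yassaee2013,scarlett2015,merhav2017}. This costs at most a factor $2$ in error probability against maximum-likelihood~(ML) decoding~\cite{cover1967,liu2017}. For ML decoding itself, the random-coding error probability is known well beyond its exponent~\cite{altug2014,honda2015,honda2017}.

In \emph{randomised list decoding}, the list consists of $L$ independent draws. Wang and Guruswami~\cite{wang2024} bounded the additive gap between such a decoder and the optimal list decoder; that bound does not resolve exponentially small error probabilities. Miyamoto and Yang~\cite{miyamoto2026} found the random-coding error exponent for fixed $L$. They showed that, under the matched metric, it does not depend on $L$, and attributed this to repeated messages in the list.

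In this paper, we study the repetitions themselves. When the draws disagree, how many different messages appear, and how often? By what factor does one more draw reduce the error probability? How much is recovered by discarding repeats? These questions concern ratios of probabilities that often have the same exponent, so a finer analysis is needed.

We obtain three results. The first two concern constant-composition random codes on a discrete memoryless channel~(DMC) with positive transition probabilities, at a positive rate below the mutual information. First, for fixed list size and non-lattice channels, we find the probability of every pattern of repetitions with at least two distinct messages, up to a factor $1+o(1)$, relative to the error probability of optimal list decoding. This answers the three questions. Already for $L=1$, it replaces the factor $2$ by the exact constant, which is $\pi/2$ up to the critical rate and smaller above it. Second, for list sizes that grow sub-exponentially, we show that the error probability falls as a power of $L$, also on lattice channels. Up to the critical rate, the power is $-1/2$. Third, we show that code design cannot beat this square-root law, for fixed $L$ and growing minimum distance, on the binary-input Gaussian channel. The same holds up to a constant on the binary symmetric channel~(BSC).

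Section~\ref{sec:prelim} describes the setting. Sections~\ref{sec:fixed} and~\ref{sec:subexp} treat fixed and sub-exponential list sizes, and Section~\ref{sec:codes} treats arbitrary binary codes.

\section{Preliminaries} \label{sec:prelim}

\subsection{Notation}

Logarithms are natural. The type of $\yv$ is $\widehat{P}_{\yv}$. For a joint distribution $P$ with marginals $P_X$ and $P_Y$, we abbreviate its mutual information to $I_P$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\doteq b_n$ if $\log(a_n/b_n)=o(n)$. The rising factorial is $(x)_j\coloneqq x(x+1)\cdots(x+j-1)$, with $(x)_0=1$. We set $\sigma(s)\coloneqq e^s/(1+e^s)$, and $\gamma$ is Euler's constant. The letter $C$ stands for constants that do not depend on $n$.

\subsection{Problem Setup}

In Sections~\ref{sec:prelim}--\ref{sec:subexp}, $W$ is a DMC on finite alphabets $\mathcal{X},\mathcal{Y}$, the input distribution $Q$ has full support, and
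\begin{equation} \label{eq:standing}
	W(y|x)>0 \ \text{ for all } x,y, \qquad 0<R<I_{Q\times W}.
\end{equation}
The $M=\lceil e^{nR}\rceil$ codewords $\Xv_1,\dots,\Xv_M$ are independent and uniform on the type class of $Q_n$, where $Q_n\to Q$. A uniform message $m_0$ is sent. Given the output $\yv$, let $w_m\coloneqq W^n(\yv|\Xv_m)$. The decoder draws $m_1,m_2,\dots$ independently, choosing $m$ with probability $w_m/\sum_{m'}w_{m'}$.

We compare three error probabilities, all averaged over the code:
\begin{itemize}
	\item $\pe(n,L)$, for the randomised list $(m_1,\dots,m_L)$ of~\cite{miyamoto2026};
	\item $\pd(n,L)$, for the list of the first $L$ \emph{distinct} messages drawn, that is, for sampling without replacement;
	\item $\po(n,L)$, for the optimal list of the $L$ most likely messages.
\end{itemize}
Thus $\pd(n,1)=\pe(n,1)$, and $\po(n,1)$ is the ML error probability. The \emph{pattern} $\Pi_L$ is the partition of $\{0,1,\dots,L\}$ in which $i$ and $j$ share a block when $m_i=m_j$. The randomised list fails exactly when $\{0\}$ is a block.

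For an integer matrix $N$ indexed by $\mathcal{X}\times\mathcal{Y}$, put $Z(N)\coloneqq\sum_{x,y}N(x,y)\log W(y|x)$. Let $\Hcal$ be the additive group of the values $Z(\Delta)$, where $\Delta$ ranges over integer matrices with zero row and column sums. It is generated by the numbers $\log\frac{W(y|x)W(y'|x')}{W(y|x')W(y'|x)}$, and $\Hcal\neq\{0\}$ because $I_{Q\times W}>0$. We call $W$ \emph{non-lattice} if $\Hcal$ is dense in $\R$. This holds for almost every channel with $(|\mathcal{X}|-1)(|\mathcal{Y}|-1)\ge2$. It fails when both alphabets are binary.

\subsection{Classical Error Exponents}

For fixed $L$, we have $\po(n,L)\doteq e^{-n\Er(R,Q,L)}$~\cite{dyachkov1980}, \cite[Sec.~3.2]{merhav2014}, where
\begin{equation} \label{eq:Er}
	\Er(R,Q,L)\coloneqq\min_{P\colon P_X=Q} D(P\|Q\times W)+L\,[I_P-R]_+ .
\end{equation}
The sphere packing exponent $\Esp(R,Q)$ is the minimum of $D(P\|Q\times W)$ subject to $P_X=Q$ and $I_P\le R$. Our results are expressed through its slope:
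\begin{equation}
	\rho\coloneqq-\frac{\partial\Esp(R,Q)}{\partial R},\qquad
	\alpha_k\coloneqq\max\left\{\frac{1}{1+\rho},\frac1k\right\},\qquad
	\beta\coloneqq1-\alpha_2=\min\left\{\frac{\rho}{1+\rho},\frac12\right\}.
\end{equation}
We have $\rho\ge1$ exactly when $R$ is at most the critical rate $R_0$. The following facts are standard (cf.~\cite[Ch.~10]{csiszar2011}); a proof is included in the Appendix.

\begin{lemma} \label{lem:type}
	The slope $\rho$ exists and lies in $(0,\infty)$. For $k\ge2$, the minimum defining $\Er(R,Q,k-1)$ is attained at a unique $P^\star$. It satisfies $I_{P^\star}\ge R$ and, for some positive functions $a$ and $b$,
	\begin{equation} \label{eq:tilted}
		P^\star(x,y)=a(x)\,b(y)\,W(y|x)^{\alpha_k}.
	\end{equation}
\end{lemma}

With $g(P)\coloneqq\E_P[\log W(Y|X)]$, we will also use the identity
\begin{equation} \label{eq:g}
	g(P)=I_P-H(P_Y)-D(P\|P_X\times W).
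\end{equation}

\section{Fixed List Size} \label{sec:fixed}

\subsection{Main Result and Discussion}

For $0<\alpha<1$, define $K(\alpha)\coloneqq(1-\alpha)\,\Gamma(1-\alpha)^{1/\alpha}$.

\begin{theorem}[Law of repetitions] \label{thm:pattern}
	Assume~\eqref{eq:standing} and that $W$ is non-lattice. Fix $k\ge2$ and put $\alpha=\alpha_k$. Then, as $n\to\infty$,
	\begin{equation} \label{eq:distinct}
		\pd(n,k-1)\sim K(\alpha)\,\po(n,k-1).
	\end{equation}
	Moreover, for fixed $L$ and every partition $\Bcal$ of $\{0,\dots,L\}$ into $k$ blocks, of sizes $l_1,\dots,l_k$,
	\begin{equation} \label{eq:pattern}
		\Pbb(\Pi_L=\Bcal)\sim\pd(n,k-1)\,\frac{(k-2)!\,\alpha^{k-2}}{(L-1)!}\prod_{i=1}^{k}(1-\alpha)_{l_i-1}.
	\end{equation}
\end{theorem}

The next two corollaries hold under the same assumptions.

\begin{corollary}[Next draw] \label{cor:next}
	Given $\Pi_L=\Bcal$, with $k\ge2$ blocks, the probability that draw $L+1$ joins block $i$ tends to $(l_i-\alpha_k)/L$. The probability that it opens a new block tends to $(k\alpha_k-1)/L$.
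\end{corollary}
\begin{IEEEproof}
	Divide two instances of~\eqref{eq:pattern} with the same $k$. For the second claim, take the complement and use $\sum_i l_i=L+1$.
\end{IEEEproof}

\begin{corollary}[Error probability] \label{cor:error}
	For every fixed $L\ge1$,
	\begin{equation} \label{eq:error}
		\lim_{n\to\infty}\frac{\pe(n,L)}{\po(n,1)}=K(1-\beta)\prod_{j=1}^{L-1}\left(1-\frac{\beta}{j}\right).
	\end{equation}
	For $R\le R_0$, the limit is $\frac{\pi}{2}c_L$, where $c_L\coloneqq\prod_{j=1}^{L-1}\big(1-\frac1{2j}\big)$.
\end{corollary}
\begin{IEEEproof}
	The case $L=1$ is~\eqref{eq:distinct} with $k=2$. If $\rho\le1$, then $\alpha_k=1-\beta$ for all $k$. If $\rho>1$, then $2\alpha_2-1=0$, so a two-block pattern acquires a third block with vanishing conditional probability. Two-block patterns have probability $O(\pe(n,1))$ by~\eqref{eq:pattern}, so patterns with more blocks then have probability $o(\pe(n,1))$. In both cases, Corollary~\ref{cor:next} applied to the block $\{0\}$ gives
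	\[
		\pe(n,L)-\pe(n,L+1)=\frac{\beta}{L}\,\pe(n,L)+o(\pe(n,1)).
	\]
	Induction on $L$ yields~\eqref{eq:error}, and $K(1/2)=\pi/2$.
\end{IEEEproof}

Up to the critical rate, the limit~\eqref{eq:error} depends on neither the channel nor the rate. One, two and four draws give $\pi/2$, $\pi/4$ and $5\pi/32$ times the ML error probability, and $c_L\sim1/\sqrt{\pi L}$ for large $L$.

Equation~\eqref{eq:distinct} shows how little is lost once repetitions are removed. The Taylor series of $\log\Gamma$ gives
\[
	\log K(\alpha)=\gamma-\sum_{j\ge1}\left(\frac1j-\frac{1}{j+1}\sum_{i\ge1}i^{-j-1}\right)\alpha^j,
\]
and each bracket is positive because $\sum_i i^{-j-1}<1+1/j$. So $K$ decreases from $e^\gamma$ to $K(1^-)=1$. Sampling without replacement is therefore asymptotically within a factor $e^\gamma$ of the optimal list decoder, for every fixed list size.

Repetitions have a cost even above the critical rate, where all three decoders share one exponent. For $\rho<1$, apply~\eqref{eq:pattern} and Corollary~\ref{cor:next} to the partitions into singletons. This gives $\pd(n,L)/\pd(n,1)\to\prod_{j=1}^{L-1}(1-\rho/j)$, which is of order $L^{-\rho}$. The limit~\eqref{eq:error} is only of order $L^{-\rho/(1+\rho)}$.

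The repetitions also tell the decoder how far to trust its list. The messages $m_0,\dots,m_L$ are exchangeable, so $m_0$ can play the role of the next draw in Corollary~\ref{cor:next}. Hence, given that the $L$ draws show $k\ge2$ distinct messages with any prescribed multiplicities, the error probability tends to
\[
	\frac{1}{L-1}\left[\frac{k}{1+\rho}-1\right]_+ .
\]

The limiting objects are known in other contexts. For $\rho<1$, Corollary~\ref{cor:next} is the Chinese restaurant rule~\cite{pitman2006} with parameters $(\frac{1}{1+\rho},-1)$, started from two tables. These parameters lie outside the usual range. They correspond to an infinite Poisson--Dirichlet measure, which describes the splits of the stable tree of index $1+\rho$~\cite{miermont2003,haas2009}. Ordinary Poisson--Dirichlet weights describe typical samples of the random energy model~\cite{ruelle1987}, whose analogy with random codes is well known~\cite{mezard2009}; the events considered here are exponentially rare. The constant $K(\alpha)$ was found by Jelenkovi\'c~\cite{jelenkovic1999} as the limiting loss of a large least-recently-used cache under Zipf's law with exponent $1/\alpha$. The proof below does not use these results.

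\subsection{Proof of Theorem~\ref{thm:pattern}}

We write the three probabilities as integrals against one measure, and identify the shape of that measure from two approximate shift invariances. Its normalisation cancels in all ratios and is never evaluated. Throughout, $k$ is fixed, $\alpha=\alpha_k$, $P^\star$ is given by Lemma~\ref{lem:type}, and $M\ge2k$.

\textit{Step 1: exact formulas.} Fix $\yv$. Let $p_{\yv}(N)$ be the probability that a random codeword and $\yv$ have joint type $N/n$. The log-likelihood of that codeword is $Z=Z(N)$. Define
\[
	\phi_0(s)\coloneqq1-e^{-e^s},\qquad \phi_l(s)\coloneqq e^{ls-e^s}\ \ (l\ge1),\qquad \chi(s)\coloneqq\mathbf{1}\{s>0\},\qquad \psi(s)\coloneqq\min\{1,e^s\}.
\]
Each of these functions is at most $C\psi$, and $\phi_0\ge\psi/2$. For $z\in\R$, put $A_f(\yv,z)\coloneqq M\,\E[f(Z-z)]$ and $\mu\coloneqq A_{\phi_0}$. Define a measure $\nu_n$ on pairs $(\yv,z)$ by
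\[
	\int F\dd\nu_n\coloneqq\frac1M\sum_{\yv}\int_\R F(\yv,z)\,e^z\dd z .
\]
We claim that
\begin{align}
	\Pbb(\Pi_L=\Bcal)&=\frac{M(M-1)\cdots(M-k+1)}{M^k\,(L-1)!}\int\Big(1-\frac{\mu}{M}\Big)^{M-k}\prod_{i=1}^kA_{\phi_{l_i}}\dd\nu_n, \label{eq:exact1}\\
	\pd(n,k-1)&=\int A_{\phi_2}\;\Pbb\big(\Bin(M-1,\mu/M)\ge k-1\big)\dd\nu_n, \label{eq:exact2}\\
	\po(n,k-1)&=\int\E\big[\Bin(M,A_\chi/M)-k+1\big]_+\dd\nu_n. \label{eq:exact3}
\end{align}
The first two follow from standard devices for size-biased sampling~\cite{pitman2006}. Let $T=\sum_mw_m$. Given the code, the probability that $\yv$ is received and that the blocks of $\Bcal$ carry prescribed distinct messages $j_1,\dots,j_k$ is $M^{-1}T^{-L}\prod_iw_{j_i}^{l_i}$. Insert
\[
	T^{-L}=\frac{1}{(L-1)!}\int_\R e^{-(L+1)z}\exp(-Te^{-z})\,e^z\dd z,
\]
average over the independent codewords, and sum over $j_1,\dots,j_k$. This gives~\eqref{eq:exact1}.

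For~\eqref{eq:exact2}, give each message $m$ an independent exponential clock of rate $w_m$. The order of ringing has the same law as the order of first appearance among the draws. Given the code, the probability that $m$ is sent, $\yv$ is received and clock $m$ rings in $\mathrm{d}t$ is $M^{-1}w_m^2e^{-tw_m}\dd t$. After averaging over their codewords, the other clocks have rung by time $t=e^{-z}$ independently, each with probability $\mu/M$. An error occurs when at least $k-1$ of them have.

For~\eqref{eq:exact3}, the sum of all but the $k-1$ largest likelihoods equals $\int[\#\{m\colon w_m>e^z\}-k+1]_+e^z\dd z$.

Each of the three integrands is at most $C\Psi(\mu)$, where $\Psi(\mu)\coloneqq\min\{\mu,\mu^k\}$. Indeed, the first is at most $C\mu^ke^{-\mu/2}$ and the second at most $C\mu\min\{1,\mu^{k-1}\}$. For the third, use $[j-k+1]_+\le\min\{j,\binom jk\}$.

\textit{Step 2: two lemmas.} Let $S_n\coloneqq\int\Psi(\mu)\dd\nu_n$, and let $\kappa_n$ be the probability measure $\Psi(\mu)\nu_n/S_n$. Let $q_{\yv,z}(N)$ be the distribution proportional to $p_{\yv}(N)\psi(Z(N)-z)$. Both lemmas are proved in the Appendix.

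\begin{lemma} \label{lem:local}
	(a) We have $S_n\doteq e^{-n\Er(R,Q,k-1)}$. For every neighbourhood $\Ucal$ of $(P^\star_Y,g(P^\star))$, the $\kappa_n$-probability that $(\widehat{P}_{\yv},z/n)\notin\Ucal$ decays exponentially in $n$.

	(b) For every neighbourhood $\Vcal$ of $P^\star$, there are such a $\Ucal$ and $\delta>0$ for which $q_{\yv,z}(N/n\notin\Vcal)\le e^{-n\delta}$ whenever $(\widehat{P}_{\yv},z/n)\in\Ucal$ and $n$ is large.
\end{lemma}

\begin{lemma} \label{lem:shift}
	Let $a<\theta\le b$ and $\omega(s)\coloneqq\min\{e^{as},e^{bs}\}$. Let $\eta_n$ be measures on $\R$ with $\int\omega\dd\eta_n=1$. Suppose that
	\begin{equation} \label{eq:shift}
		\int f(s+h)\dd\eta_n(s)-e^{\theta h}\int f\dd\eta_n\to0
	\end{equation}
	for every $h$ in a dense subgroup of $\R$, for $f=\omega$ and for every continuous $f$ of compact support. Then the following holds for every piecewise continuous $f$ with $f/\omega$ bounded. If $\theta<b$, then $\int f\dd\eta_n$ tends to $\int f(s)e^{-\theta s}\dd s\big/\int\omega(s)e^{-\theta s}\dd s$. If $\theta=b$, it tends to $\lim_{s\to-\infty}f(s)/\omega(s)$, provided this limit exists.
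\end{lemma}

\textit{Step 3: shifting the joint type.} On non-negative integer matrices with the prescribed margins, $p_{\yv}(N)$ is proportional to $1/\prod_{x,y}N(x,y)!$. Fix an integer matrix $\Delta$ with zero margins, and let $h=Z(\Delta)$. As $n\to\infty$ and $N/n\to P^\star$,
\begin{equation} \label{eq:switch}
	\frac{p_{\yv}(N+\Delta)}{p_{\yv}(N)}\to\prod_{x,y}P^\star(x,y)^{-\Delta(x,y)}=e^{-\alpha h},
\end{equation}
because the factors $a(x)$ and $b(y)$ in~\eqref{eq:tilted} cancel.

Take any sequence of pairs $(\yv,z)$ with $(\widehat{P}_{\yv},z/n)\to(P^\star_Y,g(P^\star))$. For $|f|\le C\psi$,
\[
	\E[f(Z-z)]=\sum_Np_{\yv}(N+\Delta)\,f(Z(N)+h-z)=e^{-\alpha h}\,\E[f(Z-z+h)]+o\big(\E[\psi(Z-z)]\big).
\]
Here we used~\eqref{eq:switch} for $N/n$ in a small neighbourhood of $P^\star$. The remaining terms on both sides are negligible by Lemma~\ref{lem:local}(b) and $\psi(s+h)\le e^{|h|}\psi(s)$.

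Since $\Hcal$ is dense, Lemma~\ref{lem:shift} applies with $(a,\theta,b)=(0,\alpha,1)$ to the law of $Z-z$ divided by $\E[\psi(Z-z)]$. The integrals of $\phi_0$, $\phi_l$ and $\chi$ against $e^{-\alpha s}\dd s$ are $\Gamma(1-\alpha)/\alpha$, $\Gamma(l-\alpha)$ and $1/\alpha$. Therefore, for $l\ge1$ and $t\in\R$,
\begin{equation} \label{eq:ratios}
	\frac{A_{\phi_l}}{\mu}\to\alpha\,(1-\alpha)_{l-1},\qquad
	\frac{A_\chi}{\mu}\to\frac{1}{\Gamma(1-\alpha)},\qquad
	\frac{\mu(\yv,z+t)}{\mu(\yv,z)}\to e^{-\alpha t}.
\end{equation}
The sequence was arbitrary, so by Lemma~\ref{lem:local}(a) these limits hold in $\kappa_n$-probability.

\textit{Step 4: shifting the level.} Now let $\eta_n$ be the image of $\nu_n/S_n$ under $\log\mu$, and take $(a,\theta,b)=(1,1/\alpha,k)$, so that $\omega(\log\mu)=\Psi(\mu)$. By the definition of $\nu_n$,
\[
	\int f(\log\mu(\yv,z))\dd\nu_n=e^t\int f(\log\mu(\yv,z+t))\dd\nu_n .
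\]
Since $0\le\phi_0'\le\phi_0$, we always have $|\log\mu(\yv,z+t)-\log\mu(\yv,z)|\le|t|$. Hence, for $f=\omega$ or $f$ continuous of compact support, the quantity
\[
	\big[f(\log\mu(\yv,z+t))-f(\log\mu(\yv,z)-\alpha t)\big]\big/\Psi(\mu(\yv,z))
\]
is bounded. By~\eqref{eq:ratios}, it tends to $0$ in $\kappa_n$-probability. This proves~\eqref{eq:shift} with $h=-\alpha t$, for every real $t$.

Lemma~\ref{lem:shift} now shows that $\mu$ is bounded in $\kappa_n$-probability (take $f(s)=\omega(s)\mathbf{1}\{s>s'\}$ with $s'$ large). It also gives, for continuous $F$ with $F/\Psi$ bounded and convergent at $0$,
\begin{equation} \label{eq:functional}
	\frac{1}{S_n}\int F(\mu)\dd\nu_n\to\Lcal(F)\coloneqq
	\begin{cases}
		c\int_0^\infty F(x)\,x^{-1-\theta}\dd x, & \theta<k,\\
		\lim_{x\to0}F(x)/x^k, & \theta=k,
	\end{cases}
\end{equation}
where $c>0$ does not depend on $F$.

\textit{Step 5: conclusion.} Let $\Phi(x)\coloneqq\E[\Poi(x)-k+1]_+$. Then $\Phi'(x)=\Pbb(\Poi(x)\ge k-1)$ and $\Phi''(x)=x^{k-2}e^{-x}/(k-2)!$.

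For each $j$, the ratio $\Pbb(\Bin(M,x/M)=j)/\Pbb(\Poi(x)=j)$ is at most $e^x$, and tends to $1$ uniformly over bounded $x>0$. The same is true with $M-1$ trials. For bounded $\mu$, the binomials in~\eqref{eq:exact2} and~\eqref{eq:exact3} can thus be replaced by Poisson variables, with vanishing relative error. Combine this with~\eqref{eq:ratios}, the bound $C\Psi(\mu)$ and bounded convergence under $\kappa_n$. Up to $o(S_n)$, the right-hand sides of~\eqref{eq:exact1}--\eqref{eq:exact3} become $\int F_i(\mu)\dd\nu_n$, with
\[
	F_1(x)=c_{\Bcal}\,x^2\Phi''(x),\qquad F_2(x)=\alpha(1-\alpha)\,x\Phi'(x),\qquad F_3(x)=\Phi\big(x/\Gamma(1-\alpha)\big),
\]
where $c_{\Bcal}\coloneqq\frac{(k-2)!\,\alpha^k}{(L-1)!}\prod_i(1-\alpha)_{l_i-1}$.

In both cases of~\eqref{eq:functional}, we have $0<\Lcal(\Phi)<\infty$ and, for $t>0$,
\[
	\Lcal(x\Phi')=\theta\Lcal(\Phi),\qquad\Lcal(x^2\Phi'')=\theta(\theta-1)\Lcal(\Phi),\qquad\Lcal(\Phi(t\,\cdot))=t^\theta\Lcal(\Phi).
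\]
For $1<\theta<k$, these follow from integration by parts and rescaling. For $\theta=k$, they follow from the leading term $x^k/k!$ of the power series of $\Phi$. As $\theta=1/\alpha$, the three probabilities divided by $S_n\Lcal(\Phi)$ tend to
\[
	c_{\Bcal}\,\frac{1-\alpha}{\alpha^2},\qquad 1-\alpha,\qquad\Gamma(1-\alpha)^{-1/\alpha},
\]
respectively. Taking ratios gives~\eqref{eq:distinct} and~\eqref{eq:pattern}. \hfill\IEEEQED

\section{Sub-Exponential List Size} \label{sec:subexp}

\subsection{Main Result and Discussion}

The limit~\eqref{eq:error} is of order $L^{-\beta}$. This power law persists over the whole range between the fixed and exponential regimes of~\cite{miyamoto2026}. It needs no non-lattice assumption, so it covers the BSC.

\begin{theorem}[Power law] \label{thm:power}
	Assume~\eqref{eq:standing}. If $L_n\to\infty$ and $\log L_n=o(n)$, then
	\[
		\pe(n,L_n)=L_n^{-\beta+o(1)}\,\po(n,1).
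	\]
\end{theorem}

Thus, up to the critical rate, beating ML decoding by a large sub-exponential factor $A$ takes $A^{2+o(1)}$ draws. Above it, $A^{1+1/\rho+o(1)}$ draws are needed.

\subsection{Proof of Theorem~\ref{thm:power}}

Take $k=2$ and $E\coloneqq\Er(R,Q,1)$. We use Step~1, Lemma~\ref{lem:local} and~\eqref{eq:switch}, none of which requires $\Hcal$ to be dense. Suppose that message $1$ is sent, and put
\[
	U\coloneqq\log\sum_{m\ne1}\frac{w_m}{w_1},\qquad G_n(s)\coloneqq\Pbb(U\ge s).
\]
Then $\pe(n,L)=\E[\sigma(U)^L]$. An ML error implies $U\ge0$, so the factor-$2$ bound gives
\begin{equation} \label{eq:G0}
	\po(n,1)\le G_n(0)\le2\,\pe(n,1)\le4\,\po(n,1)\doteq e^{-nE}.
\end{equation}

Let $N_1/n$ be the joint type of $(\Xv_1,\Yv)$, and let $\Vcal$ be a neighbourhood of $P^\star$. The quantity $\E[\sigma(U)\mathbf{1}\{N_1/n\notin\Vcal\}]$ is given by~\eqref{eq:exact1} with $L=1$, with one factor $A_{\phi_1}$ restricted to $N/n\notin\Vcal$. It is therefore at most $CS_n\int q_{\yv,z}(N/n\notin\Vcal)\dd\kappa_n$. By Lemma~\ref{lem:local}, there is $\delta>0$ such that, for large $n$,
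\begin{equation} \label{eq:atypical}
	\Pbb(U\ge0,\ N_1/n\notin\Vcal)\le e^{-n(E+\delta)}.
\end{equation}

Next, write
\[
	G_n(s)=\sum_{\yv}\sum_Np_{\yv}(N)\,e^{Z(N)}\;\Pbb\Big(\sum_{m\ne1}W^n(\yv|\Xv_m)\ge e^{s+Z(N)}\Big).
\]
Fix $\Delta$ with zero margins and $h=Z(\Delta)>0$, and fix $\epsilon\in(0,\beta)$. The term $N$ of $G_n(s+h)$ and the term $N+\Delta$ of $G_n(s)$ have the same last factor. By~\eqref{eq:switch}, the former equals the latter times a number in $[e^{-(\beta+\epsilon)h},e^{-(\beta-\epsilon)h}]$, when $N/n$ is close to $P^\star$ and $n$ is large. The other terms of both sums are controlled by~\eqref{eq:atypical}. So, for some $\delta>0$, all large $n$ and all $s\ge0$,
\begin{equation} \label{eq:recursion}
	e^{-(\beta+\epsilon)h}G_n(s)-e^{-n(E+\delta)}\le G_n(s+h)\le e^{-(\beta-\epsilon)h}G_n(s)+e^{-n(E+\delta)}.
\end{equation}
Over $o(n)$ iterations, the additive terms are negligible by~\eqref{eq:G0}. Since $G_n$ is monotone and $\epsilon$ is arbitrary,
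\[
	G_n(s_n)=e^{-(\beta+o(1))s_n}G_n(0)\qquad\text{whenever } s_n\to\infty \text{ and } s_n=o(n).
\]

Finally, for every $s$,
\begin{equation} \label{eq:sandwich}
	e^{-1}G_n(\log L)\le\pe(n,L)\le G_n(s)+\sigma(s)^{L-1}\,\pe(n,1).
\end{equation}
The lower bound uses $\sigma(\log L)^L\ge1/e$. The upper bound splits the expectation at $U=s$, as in~\cite[Lemma~5]{miyamoto2026}. With $s=(1-\epsilon)\log L$, the factor $\sigma(s)^{L-1}$ decays faster than any power of $L$. Using~\eqref{eq:G0} and letting $\epsilon\to0$ proves the theorem. \hfill\IEEEQED

\begin{remark}
	For $L=e^{n\lambda}$, it is stated in~\cite[Cor.~4]{miyamoto2026} that the matched metric achieves the exponent $\Er(R-\lambda,Q,1)$, which is at least $E+\min\{\rho,1\}\lambda$. Under~\eqref{eq:standing}, this fails for small $\lambda>0$. Indeed, if $(\beta+\epsilon)\lambda<\delta$, then~\eqref{eq:recursion} and~\eqref{eq:sandwich} bound the exponent above by $E+(\beta+\epsilon)\lambda$, and $\beta<\min\{\rho,1\}$. The proof given there uses~\eqref{eq:g} without the divergence term. This does not affect the part of that corollary on the maximum mutual information metric.
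\end{remark}

\section{Arbitrary Binary Codes} \label{sec:codes}

\subsection{Main Result and Discussion}

By Corollary~\ref{cor:error}, going from one draw to $L$ draws multiplies the error probability of random codes by at least $c_L$ in the limit. One may ask whether a designed code can use the draws better. We answer this for two channels. Let $p_e(\Ccal,L)$ be the error probability of $L$ posterior draws for a given code $\Ccal$ with equiprobable messages. Let $\mathcal{R}_d$ be the binary repetition code of length $d$.

\begin{theorem}[Square-root law] \label{thm:codes}
	Let $L\ge1$, and let $\Ccal$ be a binary code of any length, with at least two codewords and minimum Hamming distance at least $d\ge1$.

	(a) On the binary-input Gaussian channel with any noise variance $\tau^2>0$,
	\[
		\frac{p_e(\Ccal,L)}{p_e(\Ccal,1)}\ge\frac{p_e(\mathcal{R}_d,L)}{p_e(\mathcal{R}_d,1)}.
	\]
	The right-hand side is non-decreasing in $d$, and tends to $c_L$ as $d\to\infty$.

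	(b) On the BSC with cross-over probability $p\in(0,\frac12)$,
	\[
		\frac{p_e(\Ccal,L)}{p_e(\Ccal,1)}\ge\frac{p}{1-p}\,c_L-\epsilon_d,
	\]
	where $\epsilon_d$ depends only on $(d,p,L)$ and tends to $0$ as $d\to\infty$.
\end{theorem}

Part (a) is non-asymptotic and is attained by $\mathcal{R}_d$. Its limit is the constant found for random codes below the critical rate. Some restriction on the channel is necessary: on an erasure channel, the ratio for $\mathcal{R}_d$ is $2^{1-L}$ for every $d$.

\subsection{Proof of Theorem~\ref{thm:codes}}

Let $L\ge2$. Let $\Lambda_d$ be the log-likelihood ratio of a word at distance $d$ against the transmitted word. Define
\[
	r(d,b)\coloneqq\frac{\E[\sigma(\Lambda_d+b)^L]}{\E[\sigma(\Lambda_d+b)]},\qquad r\coloneqq\inf_{d'\ge d,\ b\ge0}r(d',b)<1 .
\]

\textit{Reduction to two codewords.} We show that $p_e(\Ccal,L)\ge r\,p_e(\Ccal,1)$ on both channels, and may assume $r>0$. Put $f\coloneqq(1-\sigma)(\sigma^{L-1}-r)$, so that $e^sf(s)=\sigma(s)^L-r\sigma(s)$. The derivative of $f$ with respect to $\sigma$ is $r+(L-1)\sigma^{L-2}-L\sigma^{L-1}$. It is positive at $0$, negative at $1$, and has one positive root by Descartes' rule of signs. So $f$ increases up to some point $s_0$, and then decreases to $0$.

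Fix a message $m$ and let $U\coloneqq\log\sum_{j\ne m}w_j/w_m$. Write $\E_j$ for expectation when $\xv_j$ is sent. A change of measure gives
\[
	\E_m[\sigma(U)^L-r\sigma(U)]=\E_m[e^Uf(U)]=\sum_{j\ne m}\E_j[f(U)].
\]
It suffices to show that every term is non-negative.

Fix $j$, and let $J$ be the set of the $d'\ge d$ positions where $\xv_j$ and $\xv_m$ differ. Let $\ell_i$ be the log-likelihood ratio, at position $i$, of the other input letter against that of $\xv_m$. Each $\log(w_{j'}/w_m)$ is the sum of the $\ell_i$ over a set of positions. In particular, $\Lambda\coloneqq\log(w_j/w_m)=\sum_{i\in J}\ell_i$.

When $\xv_j$ is sent, the $\ell_i$ can be generated from $\Lambda$ and an independent variable $\Omega$, as follows. In both cases, $\Omega$ includes all $\ell_i$ with $i\notin J$. On the Gaussian channel, it also includes the residuals $\ell_i-\Lambda/d'$ for $i\in J$. On the BSC, it includes a uniform ordering of $J$; the number of positive $\ell_i$ in $J$ is determined by $\Lambda$, and they are placed first. Given $\Omega$, the $\ell_i$ with $i\in J$ are non-decreasing functions of $\Lambda$ whose sum is $\Lambda$. Hence $U=u(\Lambda)$, where $u$ is non-decreasing and $1$-Lipschitz, and $u(s)\ge s$. On the BSC, extend $u$ to $\R$ by linear interpolation, with slope $1$ outside the range of $\Lambda$; these properties are preserved.

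If $u>s_0$ everywhere, then $f(U)\ge0$. Otherwise $u(s_1)=s_0$ for some $s_1$, and $b\coloneqq s_0-s_1\ge0$. For every $s$, the value $u(s)$ lies between $s_0$ and $s+b$, so $f(u(s))\ge f(s+b)$. Changing the measure back, with $b$ held fixed,
\[
	\E_j[f(U)\mid\Omega]\ge\E\big[e^{\Lambda_{d'}}f(\Lambda_{d'}+b)\big]=e^{-b}\,\E\big[\sigma(\Lambda_{d'}+b)^L-r\sigma(\Lambda_{d'}+b)\big]\ge0 .
\]
This proves the reduction. It remains to evaluate $r$.

\textit{Gaussian channel.} With inputs $\pm1$, $\Lambda_d$ is normal with variance $v=4d/\tau^2$ and mean $-v/2$. So $r(d,b)$ is the mean of the increasing function $\sigma^{L-1}$ under the density proportional to
\[
	e^{bs/v-s^2/(2v)}\big/\cosh(s/2).
\]
This family has monotone likelihood ratio in $b$, so $r(d,b)\ge r(d,0)$. For $b=0$ the density is even, and $r(d,0)$ is the mean of $\frac12(\sigma(s)^{L-1}+\sigma(-s)^{L-1})$. This function is non-decreasing in $|s|$, and the law of $|s|$ has monotone likelihood ratio in $v$. Thus $r(d,0)$ is non-decreasing in $d$, and $r=r(d,0)$, which is the ratio for $\mathcal{R}_d$. By dominated convergence and the substitution $x=\sigma(s)$,
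\begin{equation} \label{eq:arcsine}
	\lim_{d\to\infty}r(d,0)=\frac{\int e^{-s/2}\sigma(s)^L\dd s}{\int e^{-s/2}\sigma(s)\dd s}=\frac{\Gamma(L-\frac12)}{\Gamma(\frac12)\Gamma(L)}=c_L .
\end{equation}

\textit{BSC.} Let $h=2\log\frac{1-p}{p}$. Then $\Lambda_d$ takes the value $s=h(i-d/2)$ with probability proportional to $\binom die^{-s/2}$. This sequence is log-concave in $i$, so $\Lambda_d+h$ dominates $\Lambda_d$ in the likelihood ratio order. Hence $r(d,b+h)\ge r(d,b)$, and only $b\in[0,h)$ matters.

The ratio $\binom di/\binom d{\lfloor d/2\rfloor}$ is at most $1$, and tends to $1$ when $i-d/2$ stays bounded. Also $e^{-s/2}\sigma(s)^l\le e^{-|s|/2}$ for $l\ge1$. Therefore $r(d,b)-\Sigma_L/\Sigma_1\to0$ as $d\to\infty$, uniformly in $b\in[0,h)$, where $\Sigma_l$ is the sum of $e^{-s/2}\sigma(s)^l$ over $s\in b-hd/2+h\mathbb{Z}$. Let $\xi\coloneqq\int_0^he^{-t/2}\dd t$. Since $\sigma$ is increasing,
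\[
	\xi\,\Sigma_l\le\int e^{-s/2}\sigma(s)^l\dd s\le\xi\,e^{h/2}\,\Sigma_l .
\]
With the integrals in~\eqref{eq:arcsine}, this gives $\Sigma_L/\Sigma_1\ge e^{-h/2}c_L=\frac{p}{1-p}c_L$. \hfill\IEEEQED

\appendix

\subsection{Proof of Lemma~\ref{lem:type}}

For $r\ge0$, let $P_r$ minimise $D(P\|Q\times W)+rI_P$ subject to $P_X=Q$. The objective is jointly continuous, and strictly convex in $P$. So $P_r$ is unique and continuous in $r$, and $I_{P_r}$ is non-increasing. We have $P_0=Q\times W$, and comparison with a product distribution gives $I_{P_r}=O(1/r)$. Hence $I_{P_{r_0}}=R$ for some $r_0\in(0,\infty)$, and $P_{r_0}$ attains $\Esp(R,Q)$.

Write $I_P=\min_VD(P\|Q\times V)$ and minimise over $P$ first. For $r>0$, this gives $P_r(y|x)\propto W(y|x)^{\frac1{1+r}}V(y)^{\frac r{1+r}}$, where $V$ maximises
\[
	\sum_xQ(x)\log\sum_yW(y|x)^{\frac1{1+r}}V(y)^{\frac r{1+r}} .
\]
This $V$ is positive, because $v\mapsto v^{r/(1+r)}$ has infinite slope at $0$. Thus $P_r$ has the form~\eqref{eq:tilted} with exponent $1/(1+r)$. As $\Hcal\ne\{0\}$, different values of $r$ give different $P_r$.

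If the convex function $\Esp(\cdot,Q)$ has a supporting line of slope $-r$ at $R$, then $P_{r_0}$ minimises $D(P\|Q\times W)+rI_P$, so $r=r_0$. Therefore $\rho$ exists and equals $r_0$.

Finally, take $r=\min\{\rho,k-1\}$. Then $I_{P_r}\ge R$, and $(k-1)[I_P-R]_+\ge r(I_P-R)$ for all $P$, with equality at $P_r$. So $P^\star=P_r$ is the unique minimiser, and $1/(1+r)=\alpha_k$. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:local}}

Write $z=n\zeta$ and $P=N/n$. The method of types gives $p_{\yv}(N)=e^{-nI_P+O(\log n)}$. So, uniformly in $\yv$, $P$ and $\zeta$,
\begin{equation} \label{eq:weight}
	p_{\yv}(N)\,\psi(Z(N)-z)\doteq e^{-nJ_0(P,\zeta)},\qquad J_0(P,\zeta)\coloneqq I_P+[\zeta-g(P)]_+ .
\end{equation}

(a) By~\eqref{eq:weight}, $\mu\doteq\max_Pe^{n(R-J_0(P,\zeta))}$, where the maximum is over joint types with marginals $Q_n$ and $\widehat{P}_{\yv}$. The function $\Psi$ is increasing, with $\Psi(e^{nx})=e^{n(x-(k-1)[-x]_+)}$. There are $e^{nH(V)+O(\log n)}$ outputs of type $V$. Using~\eqref{eq:g}, the density in $\zeta$ of $\Psi(\mu)\nu_n$, summed over those outputs, is therefore $\max_Pe^{-nJ_1(P,\zeta)+O(\log n)}$, where
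\[
	J_1(P,\zeta)\coloneqq D(P\|P_X\times W)+[g(P)-\zeta]_++(k-1)\big[I_P-R+[\zeta-g(P)]_+\big]_+ .
\]
The function $J_1$ is continuous, and $J_1\ge|\zeta|-C$. For $P_X=Q$, it is at least $\Er(R,Q,k-1)$. Equality forces $P=P^\star$ by Lemma~\ref{lem:type}, and then holds only at $\zeta=g(P^\star)$, because $I_{P^\star}\ge R$.

By compactness and $Q_n\to Q$, for large $n$ the function $J_1$ exceeds this minimum by a fixed amount whenever $P_X=Q_n$ and $(P_Y,\zeta)\notin\Ucal$. On the other hand, $P^\star$ is a limit of joint types with $P_X=Q_n$. Integrating over $\zeta$ and summing over the polynomially many types gives both claims.

(b) If $P$ has the same marginals as $P^\star$, then~\eqref{eq:tilted} gives
\[
	I_P-I_{P^\star}=D(P\|P^\star)+\alpha\,\big(g(P)-g(P^\star)\big).
\]
Since $\alpha x+[-x]_+\ge0$ for all $x$, it follows that $J_0(P,g(P^\star))\ge I_{P^\star}+D(P\|P^\star)$. By compactness, there are $\delta>0$ and $\Ucal$ such that $J_0(P,\zeta)\ge I_{P^\star}+3\delta$ whenever $P\notin\Vcal$, $(P_Y,\zeta)\in\Ucal$, $P_X=Q_n$ and $n$ is large.

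Now round $nP^\star$ to integers, and adjust its last row and column to obtain the margins $nQ_n$ and $n\widehat{P}_{\yv}$. Since $P^\star$ is positive, for small $\Ucal$ and large $n$ this gives a joint type with $J_0\le I_{P^\star}+\delta$. Comparing the weights~\eqref{eq:weight} proves the claim. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:shift}}

Let $h>0$ belong to the subgroup. We have $\omega(s-h)=e^{-ah}\omega(s)$ for $s\ge h$, and $\omega(s+h)=e^{bh}\omega(s)$ for $s\le-h$. Applying~\eqref{eq:shift} to $f=\omega$ with the shifts $-h$ and $h$ gives
\begin{equation} \label{eq:tails}
	\limsup_n\int_{s\ge h}\omega\dd\eta_n\le e^{-(\theta-a)h},\qquad
	\limsup_n\int_{s\le-h}\omega\dd\eta_n\le e^{-(b-\theta)h}.
\end{equation}
Every subsequence of $(\eta_n)$ has a further subsequence that converges vaguely to some $\eta$ with $\int\omega\dd\eta\le1$. By~\eqref{eq:shift}, the measure $e^{\theta s}\dd\eta(s)$ is invariant under a dense group of translations, and hence under all translations. So $\mathrm{d}\eta=c\,e^{-\theta s}\dd s$ for some $c\ge0$.

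If $\theta<b$, the probability measures $\omega\eta_n$ are tight by~\eqref{eq:tails}. This determines $c$, and they converge weakly to the density $c\,\omega(s)e^{-\theta s}$. If $\theta=b$, then $\int\omega(s)e^{-\theta s}\dd s=\infty$, which forces $c=0$. With the first bound in~\eqref{eq:tails}, this shows that all the mass of $\omega\eta_n$ escapes to $-\infty$. In both cases, integrating $f/\omega$ gives the claim. \hfill\IEEEQED

\end{document}
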